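# The Price of Self-Made Predictions in Static Scheduling under Packing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch contains $K$ types of jobs, with $n$ jobs per type and exponential sizes of unknown means. On one machine and for fixed $K$, an algorithm can estimate the means during its own run and come within a factor $1+\tilde O(n^{-1/2})$ of the best policy that knows them. We determine the price of such self-made predictions in polytope scheduling, a general model of preemptive resource sharing that includes unrelated machines, switches and multi-resource clusters. In the worst case over environments and means, the optimal factor is
$$1+\Theta\Big(\min\Big\{(K/n)^{1/3},\ \frac1{\log n}\Big\}\Big).$$
Learning while running therefore succeeds in every environment, uniformly in the means and in the number of types. It can, however, be exponentially less efficient than learning from past data: for $K=n$, the same guarantee follows from $O(\log^3 n)$ past observations per type. Two algorithms attain the two terms of the rate. The exponent $1/3$ already occurs on three machines with eligibility constraints.

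## 1 Introduction

An algorithm that learns from its own run receives information in the order in which it does its work. To see why this matters, picture a workshop with one slow machine that is free now and two fast machines that are busy with urgent orders. The slow machine can make product $A$ or product $B$. The right choice depends on what the fast machines will do later. That in turn depends on the duration of a product $C$ that only they can make. The manager must either interrupt urgent work to observe $C$, or learn about $C$ when the slow machine's time has already been spent.

Richard, Sentenac, Odic, Molina and Perchet [16] proposed that online algorithms should make their own predictions instead of receiving them from outside. Their test case was a single machine with $K$ types of exponential jobs, $n$ jobs per type, and the sum of completion times as the cost. Their benchmark, Follow-The-Perfect-Prediction (FTPP), is the best policy that knows the mean sizes $\boldsymbol\lambda$. For a scheduling environment $\mathcal P$, their proposal can be measured by the *price of learning*
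$$\rho(\mathcal P)=\inf_{\rm ALG}\ \sup_{\boldsymbol\lambda}\ \frac{\mathbb E[C_{\rm ALG}]}{\mathbb E[C_{\rm FTPP}]}-1,$$
where ALG knows $\mathcal P$ and the job types, but not $\boldsymbol\lambda$.

On one machine, the price is $O(\sqrt{\log n/n})$ for fixed $K$ [16, 13]. The manager's difficulty does not arise there: the only question is which type is shortest, and serving the candidates answers it. We ask whether self-made predictions can replace perfect ones in *every* preemptive environment, and at what price. Let $\rho(K,n)$ be the supremum of $\rho(\mathcal P)$ over all environments, as defined in Section 3.

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $K\ge16$,*
$$c\,\min\Big\{\Big(\frac Kn\Big)^{1/3},\frac1{\log n}\Big\}\ \le\ \rho(K,n)\ \le\ C\,\min\Big\{\Big(\frac Kn\Big)^{1/3},\frac1{\log n}\Big\}.$$

**Contributions:** We first observe that external predictions are cheap in every environment. With $s$ past observations per type, the relative loss is $O(\sqrt{\log (2K)/s})$.

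We then prove the lower bound of Theorem 1. It holds even if the algorithm knows $\boldsymbol\lambda$ up to one bit. The bit concerns the slowest jobs, and a chain of intermediate time scales makes it determine how the fastest jobs should be served. We also make the workshop example precise, which shows that the square-root rate fails on three ordinary machines.

Finally, we give two algorithms. Both explore with Proportional Fairness (PF), in the way that ETC-RR [16] explores with Round-Robin. ETC-PF explores and then commits, with relative loss $O((K/n)^{1/3})$. EAR-PF explores throughout its run and replans at random, geometrically spaced dates. Its relative loss is at most $(2+o(1))/\log n$, whatever $K$, $\boldsymbol\lambda$ and $\mathcal P$ are.

## 2 Related work

**Learning within one batch.** Our model of types comes from [16]. The later version of that work [13] adds optimistic algorithms and lower bounds for non-preemptive algorithms. A Bayesian version appears in [7]. Other single-batch problems involve unknown holding costs [11], a class of candidate job orders [5], or optional tests [17]. These results concern one machine. We know of no earlier $1+o(1)$ guarantee, or matching lower bound, for general packing constraints.

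**Polytope scheduling.** Without types, Round-Robin has the asymptotically optimal competitive ratio $2$ on one machine [14]. Im, Kulkarni and Munagala [8] introduced polytope scheduling and proved that PF is constant-competitive. Jäger, Lindermayr and Zondervan [9] recently obtained the ratio $4$. These are constant-factor comparisons with the clairvoyant optimum. We need finer information on PF, which we prove directly.

**Learning in queues.** Unknown service rates in multi-server systems are studied in [10, 6], among others. Jobs there keep arriving, and performance is compared with a given rule or bounded in terms of the traffic slack. Our benchmark is the exact optimal policy for a finite batch.

**Borrowed techniques.** Sharing time between a plan and a non-clairvoyant algorithm follows [15]. Randomly shifted geometric dates are classical for completion-time objectives [4], and [2] replans against a truncated cost. A loss inversely proportional to a lookahead window appears in smoothed online optimization [12]. Costly information is the usual source of cube-root rates in partial monitoring [1].

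## 3 Setting and Notations

All $N=nK$ jobs are present at time $0$. Their sizes are independent, and jobs of type $k$ are exponential with mean $\lambda_k>0$.

An *environment* is a compact convex set $\mathcal P\subset\mathbb R_+^{K\times n}$ of processing-rate vectors. It is downward closed, contains a vector with positive coordinates, and is invariant under permutations of the jobs within each type. At time $t$, an algorithm chooses $y(t)\in\mathcal P$ from the completions seen so far and its own randomness. A job ends when its accumulated work reaches its size. The single machine is $\{y:\sum_{k,i} y_{k,i}\le1\}$.

Let $X_k(t)$ be the number of unfinished jobs of type $k$, and $W_k(t)$ the work this type has received. By symmetry, we keep the unfinished jobs in the first $X_k$ coordinates. Then
$$W_k'(t)=\sum_{i\le X_k(t)}y_{k,i}(t),\qquad C_{\rm ALG}=\sum_k\int_0^\infty X_k(t)\,dt .$$

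Completions of type $k$ have intensity $W_k'(t)/\lambda_k$. We use three standard consequences (see [3]).

* **(F1)** $\mathbb E[n-X_k(t)]=\mathbb E[W_k(t)]/\lambda_k$.
* **(F2)** A run can be generated from thresholds $0=S_{k,0}<\dots<S_{k,n}$ whose increments are independent exponentials of mean $\lambda_k$. The $i$-th completion of type $k$ occurs when $W_k$ reaches $S_{k,i}$.
* **(F3)** Put $\mu_k=1/\lambda_k$. The Kullback–Leibler divergence between the laws of the run up to time $t$ under $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ is at most $\sum_k\mathbb E_{\boldsymbol\lambda}[W_k(t)]\,(\mu_k-\mu_k')^2/\mu_k'$.

Let $\mathcal Q$ be the set of $q\in\mathbb R_+^K$ such that giving rate $q_k$ to every job of type $k$ is feasible. The *PF vector* of a set $\mathcal A$ of types maximizes $\sum_{k\in\mathcal A}\log q_k$ over $\mathcal Q$ and vanishes outside $\mathcal A$. Its first-order optimality condition is
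$$\sum_{k\in\mathcal A}z_k/q_k\le|\mathcal A|\qquad\text{for all }z\in\mathcal Q.\tag{1}$$

We write $V=\mathbb E[C_{\rm FTPP}]$. Logarithms are natural, implicit constants are absolute, and $n$ always exceeds a sufficiently large absolute constant.

## 4 Scheduling with and without external predictions

We first consider a scheduler that has data before it starts (Section 4.1), and then one that has none (Section 4.2).

### 4.1 FTPP - A few past samples are enough

In a general environment, FTPP is the solution of a dynamic program over the states $X\in\{0,\dots,n\}^K$. It is stable under errors in the means.

**Proposition 1.** *Let $\hat{\boldsymbol\lambda}$ be a prediction and let $\kappa=\max_k\max\{\hat\lambda_k/\lambda_k,\lambda_k/\hat\lambda_k\}$. From any state, FTPP computed for $\hat{\boldsymbol\lambda}$ has expected cost at most $\kappa^2V$. If each $\hat\lambda_k$ averages $s\ge16\log(2K)$ independent past sizes, the expected cost is at most $\big(1+O(\sqrt{\log(2K)/s})\big)V$.*

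*Proof sketch (full proof in Appendix B.1).* The value function is monotone in $X$. Changing the completion rates by a bounded factor therefore changes its drift by at most that factor.

### 4.2 Lower bounds - Information can arrive too late

**Proposition 2.** *For every $K\ge16$, there are an environment and two vectors of means such that every algorithm satisfies, on one of the two,*
$$\mathbb E[C_{\rm ALG}]\ge\Big(1+c\min\big\{(K/n)^{1/3},\,1/\log n\big\}\Big)V .$$

*Proof sketch (full proof in Appendix A.1).* Let $\varepsilon$ be the minimum in the statement. The environment is a server with modes, each advancing several types at once, as in a generalized switch [18]. Each time scale $2^j$ has two modes, labeled $+$ and $-$. Consecutive scales share jobs, which all finish on time if the two scales use the same sign. A change of sign costs a fraction $\Omega(\varepsilon)$ of $V$.

At the last scale, a hidden bit makes one sign better by $\Omega(\varepsilon V)$. A wrong sign at the first scale is therefore paid for somewhere along the chain. Finding the bit during the first scale takes $\Omega(\varepsilon^{-2})$ completions of the slowest jobs, and this also costs $\Omega(\varepsilon V)$.

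The cube root does not require a server with modes.

**Proposition 3.** *There is an environment with $K=15$ types and three machines, with known speeds and eligibility constraints, such that $\rho(\mathcal P)\ge c\,n^{-1/3}$.*

*Proof sketch (full proof in Appendix A.2).* This is the workshop of Section 1. A relative change of $\pm n^{-1/3}$ in the mean of $C$ changes how the slow machine should divide its time between $A$ and $B$.

## 5 Learning Algorithms

### 5.1 Explore then commit with proportionally fair exploration: ETC-PF

ETC-PF explores in rounds and retires half of the active types in each round. Types retired early are fast, so they can be sampled more at little cost. This avoids a factor $\log K$ in the largest estimation error.

**Algorithm 1: ETC-PF**

1. Set $\mathcal A=[K]$.
2. While $\mathcal A\ne\emptyset$, perform a round:
   * Set $a=|\mathcal A|$ and $m=\lceil(na/K)^{2/3}\rceil$. Let $q$ be the PF vector of $\mathcal A$.
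   * Run each unfinished job of type $k\in\mathcal A$ at rate $q_k$. Pause a type once it has $m$ completions in this round.
   * Stop when $\lceil a/2\rceil$ types are paused. For each of them, let $\hat\lambda_k$ be its work in this round divided by $m$, and remove it from $\mathcal A$.
3. Follow FTPP computed for $\hat{\boldsymbol\lambda}$.

**Proposition 4.** *If $K\le n/64$, then for every $\mathcal P$ and $\boldsymbol\lambda$,*
$$\mathbb E[C_{\text{ETC-PF}}]\le\big(1+O((K/n)^{1/3})\big)V.$$

*Proof sketch (full proof in Appendix C.1).* Among any $a$ types, most are half finished by FTPP within time $O(V/(na))$. With (1), this bounds the length of a round. Proposition 1 handles the commitment.

### 5.2 Explore and replan: EAR-PF

With many types, waiting for all estimates is too expensive. EAR-PF plans for the types it already knows, while a small share of the capacity runs PF. This share reveals new types and also finishes the jobs that the plans leave behind.

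Plans are computed on a *virtual instance*, in which type $k$ has the deterministic thresholds $\hat S_{k,i}=i\hat\lambda_k$. Only planned rates advance this instance. Set
$$\eta=(\log n)^{-6},\qquad s=\lceil\eta^{-12}\rceil,\qquad\Lambda=\eta^2\sqrt{n/s}.$$
We describe the algorithm with rates in $(1+\eta)\mathcal P$. It is then slowed down by the factor $1+\eta$, which multiplies its cost by $1+\eta$.

**Algorithm 2: EAR-PF**

1. Draw $\theta$ uniformly in $[0,1]$ and set $t_j=\Lambda^{j+\theta}$ for $j\in\mathbb Z$.
2. At all times, use the planned rates plus $\eta$ times the PF vector of the unfinished types.
3. At the time $r_k$ of the $s$-th completion of type $k$, set $\hat\lambda_k=W_k(r_k)/s$.
4. At time $t_j$, let $\mathcal K_j=\{k:r_k\le t_j\}$, and let $\hat N_j(t)$ count the unfinished virtual jobs of these types. Choose planned rates in $\mathcal P$ for $[t_j,t_{j+1})$, vanishing outside $\mathcal K_j$, that minimize
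$$\int_{t_j}^{t_{j+1}}\hat N_j(t)\,dt+t_{j+1}\hat N_j(t_{j+1}).$$

In step 4, the rates can be averaged between consecutive virtual completions. It therefore suffices to consider plans with at most $N+1$ constant pieces, and a minimizer exists by compactness.

**Proposition 5.** *For every $K$, $\mathcal P$ and $\boldsymbol\lambda$,*
$$\mathbb E[C_{\text{EAR-PF}}]\le\Big(1+\frac{2+o(1)}{\log n}\Big)V,$$
*where the $o(1)$ term depends only on $n$.*

*Proof sketch (full proof in Appendix C.2).* On average, PF reveals a type about $\sqrt n$ times earlier than FTPP completes its jobs. Ignoring unknown types thus costs little. At $t_j$, the planner can always replay a good global schedule from its beginning, at the price of a delay $t_j$. Averaged over $\theta$, these delays cost a fraction of about $1/\log\Lambda$ of the total.

### 5.3 Comparison of the two algorithms

The bound for ETC-PF is the better one up to $K\asymp n/\log^3n$, and the bound for EAR-PF is better beyond that point. If $K>n/64$, the minimum in Theorem 1 equals $1/\log n$. Hence Propositions 2, 4 and 5 prove Theorem 1. Propositions 3 and 4 also show that the three-machine example has price $\Theta(n^{-1/3})$.

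To compare with external predictions, take $K=n$. An algorithm observes $n$ jobs of each type during its run, yet its worst-case relative loss is $\Omega(1/\log n)$. By Proposition 1, the same number of observations made beforehand gives $O(\sqrt{\log n/n})$, and $O(\log^3n)$ of them already give $O(1/\log n)$.

## Conclusion

For typed exponential jobs, self-made predictions asymptotically match perfect ones under arbitrary packing constraints. The speed of convergence seen on one machine does not carry over, because a decision may depend on jobs that are expensive to observe when it must be taken.

Our results concern information only. We make no claim on running time, and the threshold on $n$ in Proposition 5 is very large. Two questions remain open: whether unrelated machines admit a polynomial rate independent of $K$, and which other size distributions allow the same guarantees.

## A Lower bounds

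### A.1 A chain of time scales: Proof of Proposition 2

It suffices to treat $K\le n/\log^3n$. For larger $K$, use the construction with $\lfloor n/\log^3n\rfloor$ types, and give each remaining type its own machine and an arbitrarily small mean. Set $\varepsilon=(K/n)^{1/3}\le1/\log n$.

**The environment.** Choose $J\ge2$ with $2^{J+2}\le K<2^{J+3}$. For $1\le j<J$, put $\ell_j=\lceil\varepsilon2^{J-1-j}\rceil$, and put $\ell_0=0$. Then $\ell_{J-1}=1$, and $\ell_{j+1}\le\ell_j\le2\ell_{j+1}$ for $1\le j\le J-2$. Divide the types into:

* *link* groups $\mathcal L_j^+$ and $\mathcal L_j^-$ of $\ell_j$ types each, for $1\le j<J$;
* *final* groups $\mathcal Z^+$ and $\mathcal Z^-$ of two types each;
* *clock* groups $\mathcal C_j$ of $w_j$ types, for $1\le j<J$, where $w_j=2\ell_j$ for $j\ge2$ and $\mathcal C_1$ holds all remaining types.

At most $4\sum_j\ell_j+4\le2^{J+1}$ types lie outside $\mathcal C_1$. Hence $w_1\ge K/2$. Also $\ell_1\le K/16$.

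There is a mode $(j,\sigma)$ for each $j\in[J]$ and each sign $\sigma$.

* For $j<J$, it gives total rate $2^{-j}$ to each type of $\mathcal C_j\cup\mathcal L_j^\sigma\cup\mathcal L_{j-1}^{-\sigma}$, where $\mathcal L_0^\pm=\emptyset$.
* For $j=J$, it gives total rate $2^{-J}$ to the type in $\mathcal L_{J-1}^{-\sigma}$, and $2^{-J-1}$ to each type of $\mathcal Z^\sigma$.

A rate vector is feasible if its type totals are dominated by a convex combination of modes. We regard an algorithm as choosing this combination.

In *instance* $\sigma$, the types of $\mathcal Z^{-\sigma}$ have mean $1/(n(1-\varepsilon))$, and all others have mean $1/n$. We analyze instance $+$. The other is symmetric.

Let $2^jh_j^\sigma(t)$ be the expected time spent in mode $(j,\sigma)$ up to $t$, and let $h_j=h_j^++h_j^-$. Thus $\sum_j2^jh_j(t)=t$. Write $x(t)=\frac1n\sum_k\mathbb E[X_k(t)]$. By (F1), $x(t)\ge K-\Phi(h(t))$, where
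$$\Phi(h)=\sum_{j<J}w_j\min\{1,h_j\}+\sum_{j<J,\,\sigma}\ell_j\min\{1,h_j^\sigma+h_{j+1}^{-\sigma}\}+\min\{2,h_J^+\}+\min\{2,(1-\varepsilon)h_J^-\}.$$

**A reference schedule.** In stage $i=1,\dots,J$, use mode $(i,+)$ for time $2^i$. In stage $J+1$, keep mode $(J,+)$ for another $2^J$. In stage $J+2$, use mode $(J,-)$ for time $2^{J+1}/(1-\varepsilon)$.

Let $h^*(t)$ describe this schedule and put $x^*(t)=K-\Phi(h^*(t))$. This function reaches zero at the end of stage $J+2$. During stage $i$ it decreases at a rate $R_i$, where
$$R_i=2^{-i}(w_i+\ell_i+\ell_{i-1})\ \ (i<J),\qquad R_J=2^{1-J},\qquad R_{J+1}=2^{-J},\qquad R_{J+2}=(1-\varepsilon)2^{-J}.$$
The properties of the $\ell_j$ give
$$\ell_{i-1}\le2^{i-1}R_i\le2\ell_{i-1}\le w_{i-1}\qquad(2\le i\le J).\tag{2}$$
In particular the $R_i$ are nonincreasing, and $R_1-R_2\ge K/4-K/16\ge K/8$.

The groups $\mathcal C_j$ and $\mathcal L_j^\pm$ finish by time $2^{j+2}$, and $\varepsilon J=O(1)$. Therefore
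$$\int_0^\infty x^*=O\Big(K+\sum_j\ell_j2^j\Big)=O(K).\tag{3}$$

An informed policy can use the modes $(1,+),\dots,(J,+),(J,-)$ in order, keeping each until all the types it serves are finished. Let $\zeta=\max_{k,i}|S_{k,i}/(n\lambda_k)-i/n|$. Doob's inequality gives $\mathbb E[\zeta^2]\le4K/n=4\varepsilon^3$. Each mode lasts at most $1+\zeta$ times as long as in the reference schedule.

A type that the reference schedule processes during $[a,a+d]$ contributes $a+d/2$ to $\int x^*$. Under the informed policy, its $i$-th job ends by time $(1+\zeta)a+d(i/n+\zeta)$. Summing over jobs,
$$V\le\big(1+O(\varepsilon^{3/2})\big)\,n\int_0^\infty x^*.\tag{4}$$

**Lemma 1.** *The gap $g(t)=x(t)-x^*(t)$ is nonnegative. In stage $1$,*
$$g(t)\ge\tfrac K8I(t),$$
*where $I(t)$ is the expected time spent outside the modes $(1,\pm)$ up to $t$. In stage $j+2$, for $1\le j<J$,*
$$g(t)\ge2^jR_{j+2}(h_j-1)_++\ell_j(1-h_j^+-h_{j+1}^-)_++\mathbb 1\{j=J-1\}\,\varepsilon h_J^-,$$
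*with $h$ evaluated at $t$.*

*Proof.* After the last stage, $x^*=0$. Now fix $t$ in stage $i$ and put $R=R_i$. We bound each term of $\Phi$ by an affine function minus a nonnegative remainder.

* For a clock term with $j<i$, use
$$w_j\min\{1,h_j\}\le w_j+b_j(h_j-1)-b_j(h_j-1)_+ ,$$
which holds for any $b_j\in[0,w_j]$. Take $b_j=2^jR$ if $j\le i-2$, and $b_j=2^jR-\ell_j$ if $j=i-1$. These values are admissible by (2).
* For a link term with $j\le i-2$, use $\min\{1,u\}=1-(1-u)_+$.
* If $i=J+2$, use $\min\{2,h_J^+\}\le2+(1-\varepsilon)(h_J^+-2)$.
* Bound every other minimum by its second argument.

At $h^*(t)$, all these bounds are equalities and all remainders vanish.

In the resulting affine function, the coefficient of $h_j^\sigma$ is at most $2^jR$. Equality holds for every mode that the reference schedule has used by time $t$. Since $\sum_j2^jh_j=t=\sum_j2^jh_j^*$, the difference $\Phi(h^*)-\Phi(h)$ is at least the sum of the remainders, plus the sum of each $h_j^\sigma$ times the deficit of its coefficient.

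In stage $1$, that deficit is at least $2^j(R_1-R_2)$ for all $j\ge2$. In stage $J+1$, it equals $\varepsilon$ for $h_J^-$. The claims follow. $\square$

**A wrong sign propagates.** We have
$$(h_j-1)_++(1-h_j^+-h_{j+1}^-)_+\ge h_j^--h_{j+1}^- .$$
Both $\ell_j$ and $2^jR_{j+2}$ are at least $\varepsilon2^{J-3-j}$. Hence, in stage $j+2$,
$$g\ge\varepsilon2^{J-3-j}(h_j^--h_{j+1}^-)\quad\text{if }j\le J-2,\qquad g\ge\tfrac\varepsilon4h_{J-1}^-\quad\text{if }j=J-1.$$

Let $H_j$ be the average of $h_j^-$ over stage $j+2$ for $j<J$, and put $H_J=0$. Stage $j+2$ lasts at least $2^{j+1}$, and $h_{j+1}^-$ is nondecreasing in time. The integral of $g$ over this stage is therefore at least $\varepsilon2^{J-2}(H_j-H_{j+1})$. Sum over $j$, and separately apply Lemma 1 on $[1,2]$. This gives
$$\int_0^\infty g\ \ge\ \max\Big\{\frac{\varepsilon K}{32}\,h_1^-(1),\ \frac K8\,I(1)\Big\}.\tag{5}$$

**The sign is expensive to learn.** If $I(1)\ge\varepsilon/128$ in instance $+$, then (5) gives $\int g\ge\varepsilon K/1024$.

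Suppose instead that $I(1)<\varepsilon/128$. By time $1$, the final groups receive expected work at most $2^{-J}I(1)\le8I(1)/K$. By (F3), the divergence between the two instances up to time $1$ is at most
$$16n\varepsilon^2I(1)/K=16I(1)/\varepsilon\le1/8.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $\tau^\sigma\in[0,1]$ be the time spent in mode $(1,\sigma)$ up to time $1$. Then
$$\mathbb E_+[\tau^-]+\mathbb E_-[\tau^+]\ge1-I(1)-\tfrac14\ge\tfrac12 .$$
In one of the two instances, the wrong mode is thus used for expected time at least $1/4$. There, (5) or its symmetric version gives $\int g\ge\varepsilon K/256$.

In all cases, one instance has $\mathbb E[C_{\rm ALG}]\ge n\big(\int x^*+\varepsilon K/1024\big)$. Together with (3), (4) and $\varepsilon\le1/\log n$, this proves the proposition. $\square$

### A.2 Three machines: Proof of Proposition 3

Machine 1 has speed $1/4$, and machines 2 and 3 have speed $1$. Let $\varepsilon=n^{-1/3}$ and $\sigma\in\{+1,-1\}$. Instance $\sigma$ is given below. The dates $d_k$ are used only in the analysis.

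| Types | Eligible machines | $n\lambda_k$ | $d_k$ |
|---|---|---|---|
| $A$ | 1, 3 | $2$ | $8$ |
| $B$ | 1, 2 | $2$ | $8$ |
| $C$ | 2, 3 | $2/(1+\sigma\varepsilon)$ | $7+1/(1+\sigma\varepsilon)$ |
| five types $D$ | 2 | $1$ | $13/2$ |
| seven types $E$ | 3 | $1$ | $15/2$ |

Put $\varphi_k(t)=(d_k-t)_+/(n\lambda_k)$. In particular,
$$\varphi_A=\varphi_B=\tfrac12(8-t)_+,\qquad\varphi_C=\tfrac12\big(8-t+\sigma\varepsilon(7-t)\big)_+ .$$
The *shortfall* of a machine is its speed times the difference between the largest eligible $\varphi_k(t)$ and the value for the type it serves. Idling has value zero. Let $\Gamma_\sigma\ge0$ be the expected shortfall, summed over machines and integrated over time. Integrating (F1) over $[0,d_k]$ gives
$$\frac{\mathbb E[C_{\rm ALG}]}n\ge\sum_kd_k-\mathbb E\sum_k\int\varphi_k\,dW_k=L_\sigma+\Gamma_\sigma,\tag{6}$$
where $L_\sigma=O(1)$ does not depend on the algorithm.

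Consider the following fixed lists. Machines 2 and 3 begin with the $D$ and $E$ jobs respectively.

* If $\sigma=+1$, machine 2 continues with $C$ and then half of $B$. Machine 3 continues with half of $A$. Machine 1 runs the other two halves.
* If $\sigma=-1$, machine 2 continues with $B$ and then half of $C$. Machine 3 continues with the other half of $C$. Machine 1 runs $A$.

Replace each type by a divisible amount of work $n\lambda_k$. Each type then ends by $d_k$, so the deterministic version of (6) is an equality. The shortfall is $O(\varepsilon)$ on a set of times of measure $O(\varepsilon)$, and zero elsewhere. Expected completion times in a fixed list are sums of means, so
$$V/n\le L_\sigma+O(\varepsilon^2+1/n).$$
It remains to show that $\Gamma_+$ and $\Gamma_-$ cannot both be at most $\gamma\varepsilon$, for a small absolute constant $\gamma>0$.

Suppose they are. Before time $9/2$, serving $C$ or idling machine 1 has shortfall at least $1/8$. Each therefore takes expected time at most $8\gamma\varepsilon$. By (F3), the divergence between the instances up to time $9/2$ is $O(\gamma n\varepsilon^3)=O(\gamma)$.

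Let $a$ and $b$ be the work that machine 1 gives to $A$ and $B$ by time $9/2$. Pinsker's inequality yields
$$\mathbb E_+[a]+\mathbb E_-[b]\ge\tfrac98-O(\sqrt\gamma)\ge\tfrac{17}{16}.$$
Each of $A$ and $B$ has expected total work $2$, so one of two cases holds.

* $\mathbb E_+[a]\ge33/32$. Then, in instance $+1$, machine 3 spends expected time at least $1/32$ of the window $[7,8]$ not serving $A$.
* $\mathbb E_-[b]\ge1/32$. Then, in instance $-1$, machine 2 spends expected time at least $1/32$ of the window $[5,7]$ not serving $B$.

At such a time $t$, the shortfall is at least $\varepsilon/2$ times the distance from $t$ to the nearer end of the window. Its integral is at least $\frac\varepsilon2\cdot\frac14\cdot32^{-2}$. This is a contradiction for small $\gamma$. $\square$

## B FTPP in a general environment

### B.1 Stability: Proof of Proposition 1

For a state $X$ and $y\in\mathcal P$, write $u_k=\sum_{i\le X_k}y_{k,i}$ and $|X|=\sum_kX_k$. Define $v(0)=0$ and
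$$v(X)=\min_{y\in\mathcal P}\frac{|X|+\sum_k\mu_ku_k\,v(X-e_k)}{\sum_k\mu_ku_k}.$$
Then $\sum_k\mu_ku_k\big(v(X)-v(X-e_k)\big)\le|X|$ for all $y$, with equality at a minimizer. So $v(X(t))+\int_0^t|X|$ is a submartingale for every algorithm, and a martingale for the policy that plays minimizers. That policy is FTPP, and $v$ is its cost. An algorithm can simulate additional jobs, so $v$ is nondecreasing and $v\le V$.

Let $\hat v$ be the value function for $\hat{\boldsymbol\lambda}$. Since $\mu_k\ge\hat\mu_k/\kappa$ and $\hat v$ is monotone, the policy computed for $\hat{\boldsymbol\lambda}$ satisfies
$$\kappa\sum_k\mu_ku_k\big(\hat v(X)-\hat v(X-e_k)\big)\ge|X|.$$
Its true cost is therefore at most $\kappa\hat v(X)$. Exchanging the two vectors of means gives $\hat v\le\kappa v$, which proves the first claim. The second claim follows from the next lemma. $\square$

**Lemma 2.** *Let each of $G_1,\dots,G_a$ be an average of $m\ge16\log(2a)$ independent standard exponentials. Then $\kappa=\max_k\max\{G_k,1/G_k\}$ satisfies $\mathbb E[\kappa^2]\le1+O(\sqrt{\log(2a)/m})$.*

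*Proof.* For an integer $2\le h\le m/2$,
$$\mathbb E[G_k^h]=\prod_{i=0}^{h-1}(1+i/m),\qquad\mathbb E[G_k^{-h}]=\prod_{i=1}^h(1-i/m)^{-1}.$$
Both are at most $e^{2h^2/m}$. By Jensen's inequality, $\mathbb E[\kappa^2]\le(2a\,e^{2h^2/m})^{2/h}$. Take $h=\lceil\sqrt{m\log(2a)}\rceil$. $\square$

### B.2 The time scales of FTPP

**Lemma 3.** *There are deterministic $T_1,\dots,T_K>0$ with $n\sum_kT_k\le4V$ such that, for all $t>0$:*

1. *the vector $z(t)=\big(\lambda_k\mathbb 1\{T_k\le t\}/t\big)_k$ belongs to $\mathcal Q$;*
2. *for any numbers $\xi_k\ge1$, the vector $\big(\xi_k\lambda_k\mathbb 1\{2\xi_k^2T_k\le t\}/t\big)_k$ belongs to $\mathcal Q$.*

*Proof.* Let $T_k/2$ be the first time at which $\mathbb E[X_k]=n/2$ under FTPP. It exists because $\mathbb E[X_k]$ is continuous by (F1). Then $V\ge\sum_k\frac n2\cdot\frac{T_k}2$.

Average the rates of FTPP over $[0,t/2]$, over permutations within types, and over the randomness. This shows that $\big(2\,\mathbb E[W_k(t/2)]/(nt)\big)_k\in\mathcal Q$. By (F1), coordinate $k$ is at least $\lambda_k/t$ when $T_k\le t$. This proves part 1.

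Next, let $f\ge0$ be nonincreasing with $\int_0^\infty f\le1$. Order the types so that $T_1\le\dots\le T_K$, and put $f(T_{K+1})=0$. Then
$$\big(\lambda_kf(T_k)\big)_k=\sum_jT_j\big(f(T_j)-f(T_{j+1})\big)\,z(T_j).$$
The coefficients are nonnegative and sum to at most $\int f$, so this vector lies in $\mathcal Q$. The choice $f(T)=(2tT)^{-1/2}\mathbb 1\{T\le t/2\}$ has integral $1$, and the resulting vector dominates the one in part 2. $\square$

## C Learning algorithms

### C.1 Upper bound for ETC-PF: Proof of Proposition 4

The successive values of $a$ are the positive numbers $\lfloor K/2^i\rfloor$. Each type completes at most $\sum_a2(na/K)^{2/3}\le6n^{2/3}\le n/2$ jobs during exploration.

Condition on the history at the start of a round. Type $k\in\mathcal A$ needs work $m\lambda_kG_k$ for its next $m$ completions, where $G_k$ is an average of $m$ standard exponentials.

**Cost of exploration.** Put $t=16V/(na)$ and $\mathcal B=\{k\in\mathcal A:T_k\le t\}$. Lemma 3 and (1) give
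$$|\mathcal B|\ge\tfrac34a,\qquad\sum_{k\in\mathcal B}\lambda_k/q_k\le ta .$$
If the round continued, type $k$ would pause within time $2m\lambda_kG_k/(nq_k)$. For at least $|\mathcal B|-\lceil a/2\rceil+1\ge a/4$ types of $\mathcal B$, this quantity is at least the length of the round. The expected length is therefore at most
$$\frac4a\cdot\frac{2m}n\cdot ta=\frac{128\,mV}{n^2a}.$$
At most $nK$ jobs are waiting, so the round costs at most $256\,(K/(na))^{1/3}V$ in expectation. The sum over rounds is $O((K/n)^{1/3})V$.

**Cost of commitment.** Since $n/K\ge64$, we have $m\ge16a^{2/3}\ge16\log(2a)$. Let $\kappa_a=\max_{k\in\mathcal A}\max\{G_k,1/G_k\}$ in the round with $a$ active types. The error factor $\kappa$ of the final prediction is at most $\max_a\kappa_a$. By Lemma 2,
$$\mathbb E[\kappa^2-1]\le\sum_a\mathbb E[\kappa_a^2-1]=O\Big((K/n)^{1/3}\sum_a\frac{\sqrt{\log(2a)}}{a^{1/3}}\Big)=O\big((K/n)^{1/3}\big).$$
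By memorylessness and Proposition 1, the cost after exploration has conditional expectation at most $\kappa^2V$. Adding the two parts proves the proposition. $\square$

### C.2 Upper bound for EAR-PF: Proof of Proposition 5

Generate both FTPP and EAR-PF from the same thresholds $S$, as in (F2). Then $\hat\lambda_k=S_{k,s}/s$, so the virtual thresholds $\hat S$ depend on $S$ but not on $\theta$.

A *plan* is a measurable map $y:[0,\infty)\to\mathcal P$. Let $C(y,S)$ be its cost on the thresholds $S$. Let $C^+(y,S)$ be the cost of the *augmented run*, which adds $\eta$ times the PF vector $q(t)$ of the currently unfinished types. We use the same notation for $\hat S$. The inequalities of Lemmas 4 and 5 hold for each realization and every plan, so the plans may depend on $S$ and $\theta$.

Define
$$\xi_k=(1+\log n)\max\Big\{1,\max_i\frac{S_{k,i}-S_{k,i-1}}{\lambda_k}\Big\},\qquad p_k=\xi_k\lambda_k,\qquad U_k=2\xi_k^2T_k,\qquad U=\sum_kU_k .$$
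The maximum of $n$ standard exponentials has fourth moment $O(\log^4n)$. Hence
$$\mathbb E[U_k^2]^{1/2}=O(T_k\log^4n),\qquad n\,\mathbb E[U]=O(V\log^4n).\tag{7}$$

**Lemma 4.** *In any augmented run on $S$ or $\hat S$, let $F_k$ and $r_k$ be the times of the last and the $s$-th completion of type $k$. Then*
$$\sum_kF_k\le\frac{16U}\eta,\qquad\sum_k(F_k-\eta^{-3}U_k)_+\le64\eta U,\qquad\sum_kr_k\le\frac{16U}\eta\sqrt{\frac{2s}n}.$$

*Proof.* In both arrays, every increment for type $k$ is at most $p_k/(1+\log n)$. While $i$ jobs remain, PF supplies work at rate $\eta iq_k$. Summing over completions, and using $s\le n/2$,
$$\int_0^{F_k}q_k\le\frac{p_k}\eta,\qquad\int_0^{r_k}q_k\le\frac{2s}n\cdot\frac{p_k}\eta .$$
By (1), the PF rates of unfinished types are bounded away from zero, so each $F_k$ is finite.

Suppose that times $\tau_k\le F_k$ satisfy $\int_0^{\tau_k}q_k\le bp_k$. We claim that, for every $L>0$,
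$$\sum_k(\tau_k-LU_k)_+\le\frac{4b}L\sum_kF_k.\tag{8}$$
Let $M(t)=|\{k:F_k>t\}|$ and $\mathcal B_t=\{k:LU_k\le t<\tau_k\}$. Apply part 2 of Lemma 3 at time $t/L$, and then (1). For $u\in[t/2,t]$ this gives
$$\sum_{k\in\mathcal B_t}\frac{p_k}{q_k(u)}\le\frac tL\,M(t/2).$$
By the Cauchy–Schwarz inequality, $\int_{t/2}^tp_k/q_k\ge t^2/(4b)$ for each $k\in\mathcal B_t$. Hence $|\mathcal B_t|\le(2b/L)M(t/2)$. Integrating over $t$ proves (8).

For the first bound, apply (8) with $\tau_k=F_k$, $b=1/\eta$ and $L=8/\eta$. For the second, take $L=\eta^{-3}$ instead. For the third, take $\tau_k=r_k$, $b=2s/(n\eta)$ and $L=8\sqrt{2s/n}/\eta$. $\square$

The next lemma transfers plans between the real and the virtual instance, in both directions.

**Lemma 5.** *There is a function $\mathrm{Err}$ of $S$, with $\mathbb E[\mathrm{Err}]=O(V/\log^2n)$, such that every plan satisfies*
$$C^+(y,S)\le C(y,\hat S)+\mathrm{Err}\qquad\text{and}\qquad C^+(y,\hat S)\le C(y,S)+\mathrm{Err}.$$

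*Proof.* Call type $k$ *good* if $|S_{k,i}-i\hat\lambda_k|\le\eta^2n\hat\lambda_k$ for all $i$. This holds when $|\hat\lambda_k/\lambda_k-1|\le\eta^2/4$ and $\max_i|S_{k,i}-i\lambda_k|\le\eta^2n\lambda_k/4$. By the inequalities of Chebyshev and Kolmogorov, a type is bad with probability at most $32/(s\eta^4)\le32\eta^8$.

Fix a good type. Let $X$ be its count in the augmented run on one array, and $X'$ its count in the plain run on the other. In either run and on any time interval, the number of completions differs by at most $1+2\eta^2n$ from the work received divided by $\hat\lambda_k$.

Suppose $X(t)>X'(t)$, and let $t_0=\sup\{u\le t:X(u)\le X'(u)\}$. Counts have unit jumps, so $X(t_0)\le X'(t_0)+1$. On $(t_0,t]$, the augmented run uses more coordinates of the plan, so it receives at least as much work. Therefore, at all times,
$$X(t)\le X'(t)+3+4\eta^2n\le X'(t)+5\eta^2n .$$

A good type thus adds at most $5\eta^2nF_k$ to the cost, and a bad type costs at most $nF_k$. By Lemma 4, both claimed inequalities hold with
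$$\mathrm{Err}=144\,\eta nU+\eta^{-3}n\sum_{k\text{ bad}}U_k .$$
By (7) and the Cauchy–Schwarz inequality, $\mathbb E[\mathrm{Err}]=O(\eta V\log^4n)=O(V/\log^2n)$. $\square$

**Lemma 6.** *Fix $S$. Let $\hat y$ be the concatenation of the plans chosen by EAR-PF, and let $y^*$ be any plan that does not depend on $\theta$. With $\beta=1-1/\Lambda$,*
$$\mathbb E_\theta\big[C(\hat y,\hat S)\big]\le\Big(1+\frac1{\beta\log\Lambda}\Big)C(y^*,\hat S)+46\,\eta nU .$$

*Proof.* Let $N^*(t)$ be the number of unfinished virtual jobs under $y^*$. At $t_j$, the planner may choose $y^*(t-t_j)$, restricted to $\mathcal K_j$.

Under a common plan and common thresholds, a type that starts with more work never falls behind. Indeed, whenever it has less work, it has at least as many unfinished jobs and hence at least as high a rate. The candidate plan therefore leaves at most $\min\{\hat N_j(t_j),N^*(t-t_j)\}$ jobs at time $t$. Use the first bound up to $2t_j$ and the second afterwards, noting that $\Lambda\ge2$. The chosen plan is at least as good, so
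$$\int_{t_j}^{t_{j+1}}\hat N_j+t_{j+1}\hat N_j(t_{j+1})\le t_j\hat N_j(t_j)+\int_{t_j}^{t_{j+1}}N^*+t_{j+1}N^*(\beta t_{j+1}).\tag{9}$$

Let $b_k\le\Lambda r_k$ be the first date $t_j\ge r_k$. We have
$$\hat N_j(t_j)=\hat N_{j-1}(t_j)+n\,|\{k:b_k=t_j\}|,$$
and $\mathcal K_j$ is empty for all sufficiently negative $j$. So (9) telescopes. Adding the cost $nb_k$ that type $k$ incurs before $b_k$, we obtain
$$C(\hat y,\hat S)\le C(y^*,\hat S)+\sum_jt_jN^*(\beta t_j)+2n\sum_kb_k .$$
By Lemma 4 and the definition of $\Lambda$, the last term is at most $32\sqrt2\,\eta nU\le46\,\eta nU$. Finally,
$$\mathbb E_\theta\sum_jt_jN^*(\beta t_j)=\int_{\mathbb R}\Lambda^xN^*(\beta\Lambda^x)\,dx=\frac{C(y^*,\hat S)}{\beta\log\Lambda}.\qquad\square$$

*Proof of Proposition 5.* Let $y^{\rm F}$ be the rate function that FTPP produces on $S$. Take the rates of the augmented run of $y^{\rm F}$ on $\hat S$, and slow them down by the factor $1+\eta$. This gives a plan $y^*$ that depends only on $S$. By Lemma 5,
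$$C(y^*,\hat S)\le(1+\eta)(C_{\rm FTPP}+\mathrm{Err}).$$
The other direction of Lemma 5 gives
$$C_{\text{EAR-PF}}=(1+\eta)\,C^+(\hat y,S)\le(1+\eta)\big(C(\hat y,\hat S)+\mathrm{Err}\big).$$
Combining these two bounds with Lemma 6 and (7),
$$\mathbb E[C_{\text{EAR-PF}}]\le\Big(1+\frac1{\beta\log\Lambda}+O\Big(\frac1{\log^2n}\Big)\Big)V .$$
Since $\log\Lambda=\frac12\log n-O(\log\log n)$ and $\beta\to1$, the proposition follows. $\square$
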